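# On the Price of Anarchy of Blame Attribution in Multi-Agent Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows how blame will be attributed can choose its policy so as to avoid it. We study the game this creates in the Multi-Agent Markov Decision Process (MMDP) framework of Triantafyllou, Singla and Radanovic, and we ask how much return is lost at its equilibria. With $n\ge3$ agents, all five methods studied in that framework have an infinite price of anarchy, and so does every performance-monotonic method. We compute the exact price of anarchy of every semivalue, and show that the best achievable value is $e^{n^2/2+O(n\log n)}$. Nonlinear methods do much better: we introduce an efficient, symmetric and invariant method whose equilibria are exactly the optimal joint policies. This method is sensitive to estimation errors, and our main result shows that such sensitivity is unavoidable. Among efficient and symmetric methods with Lipschitz constant $L\ge2$, the best price of anarchy is $1+\Theta(n/L)$.

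---

*There is no obligation to do the impossible.*

*—Celsus, a Roman jurist (Digest 50.17.185).*

## 1 Introduction

One reason to hold decision makers accountable is to improve their decisions. If blame has consequences, agents will try to receive less of it. A blame attribution method should therefore be judged in part by the behavior it produces.

Triantafyllou, Singla and Radanovic [1] formalized blame attribution for cooperative sequential decision making. Their methods divide the gap between the optimal and the actual return, based on how much each coalition could have improved the outcome. They address incentives through *performance monotonicity*, under which an agent is never penalized for raising the joint return on its own. They show that Shapley value lacks this property, and that it is incompatible with efficiency, symmetry and invariance taken together.

Performance monotonicity concerns the move of one agent. In this paper, we let all agents respond to blame, and we ask: *How good is a joint policy at which no agent can lower its own blame, and which attribution methods make it best?* We measure this by the price of anarchy, the worst ratio of the optimal return to an equilibrium return. Our results are as follows.

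- **Existing methods.** Performance monotonicity forces an infinite price of anarchy. Shapley value and Banzhaf index have price of anarchy $2$ for two agents, and have equilibria with zero return for three or more.
- **Semivalues.** We give an exact formula for every choice of coefficients in Shapley's expression. The best choice has a finite price of anarchy, asymptotic to $\prod_{k=0}^{n-1}n\binom{n-1}{k}$.
- **Optimal equilibria.** We introduce *minimum repair*, which is efficient, symmetric and invariant, and has price of anarchy $1$. Best responses reach an optimal policy within $n$ moves.
- **Incentives against robustness.** For $L\ge2$, the best price of anarchy of an efficient, symmetric, $L$-Lipschitz method lies between $1+\frac{n-1}{L}$ and $1+\frac{8n}{L-1}$. The method behind the upper bound also has good equilibria when policies are only known approximately.

### 1.1 Other Related Work

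The closest work is by Mu and Najib [2]. They define a Shapley-based degree of responsibility in stochastic games and compute equilibria in which agents weigh it against reward. We study the worst-case quality of equilibria and optimize over the attribution method. Manipulation of responsibility scores is also considered in [3, 4]. The use of smallest interventions to grade responsibility is due to Chockler and Halpern [5], and minimum repair builds on that idea.

The economics of tort law has long studied the equilibria of liability rules [6, 7, 8]. In particular, Lando and Schweizer [7] find that but-for causation admits inefficient equilibria, while Shapley value gives optimal incentives to injurers who act simultaneously. Their counterfactuals refer to a standard of due care. In [1] there is no such standard and each coalition re-optimizes, which leads to a different conclusion about Shapley value.

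Minimizing the price of anarchy [9] through the choice of a sharing rule is the subject of utility design [10, 11, 12], mostly for resource allocation and network games. Our analysis of semivalues follows the approach of [12], in that it reduces equilibrium conditions to linear inequalities and then realizes an extremal solution. Kumabe and Yoshida [13] measure the robustness of allocations by Lipschitz constants and construct robust approximate core allocations. Our robust method uses exponential weights [14], whose smoothness is studied in [15]. We know of no earlier price of anarchy bounds for the framework of [1].

## 2 Formal Setting

This section recalls the framework of [1], defines the game induced by a blame attribution method, and lists the properties we use.

### 2.1 Preliminaries

An MMDP $M$ has agents $N=\{1,\dots,n\}$ with $n\ge2$, finitely many states and actions, a common reward, and a discount factor below $1$. Each agent $i$ chooses a stationary, possibly stochastic, policy $\pi_i$. We write $J(\pi)$ for the expected discounted return of $\pi=(\pi_1,\dots,\pi_n)$ and $J^*$ for its maximum. For $S\subseteq N$, let

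$$V_S(\pi)=\max_{\pi'_S}J(\pi'_S,\pi_{-S}),\qquad \Delta_S(\pi)=V_S(\pi)-J(\pi).$$

Here $\Delta_S$ is the *marginal inefficiency* of $S$, and $\Delta=\Delta_N=J^*-J(\pi)$ is the *inefficiency*. Both $V_S$ and $\Delta_S$ are nondecreasing in $S$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$.

We call $M$ *normalized* if $J\ge0$ and $J^*=1$. A *one-step* MMDP pays a reward for the first joint action and then enters an absorbing state with zero reward.

**Lemma 1.** *Let $i\in T$. Then $V_T(\pi)$ does not depend on $\pi_i$. Moreover, for every $\pi_{-i}$, agent $i$ has a policy under which $V_{T-i}=V_T$.*

The first claim holds by definition. For the second, agent $i$ adopts its component of an optimal policy of $T$, which the agents in $T-i$ can then complete. We say that $i$ *does its part for $T$*.

### 2.2 Blame Equilibria

A blame attribution method $\Psi$ maps $(M,\pi)$ to a vector $\beta\in\mathbb R^n_{\ge0}$. A joint policy $\pi$ is a *blame equilibrium* if

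$$\Psi_i(M,\pi)\le\Psi_i(M,(\pi_i',\pi_{-i}))\qquad\text{for every agent }i\text{ and every policy }\pi_i'.$$

Both $\pi$ and the deviations may be stochastic. As in [1], blame is attached to policies and not to realized actions. For fixed $n$, the *price of anarchy* $\mathrm{PoA}(\Psi)$ is the supremum of $1/J(\pi)$ over all normalized MMDPs and all their blame equilibria, with $1/0=\infty$.

Every method defined below assigns zero blame at optimal policies, so it has equilibria.

### 2.3 Desirable Properties

The following properties come from [1]. Each is required for all $M$ and $\pi$.

- *Efficiency* ($\mathcal R_E$): $\sum_i\beta_i=\Delta$.
- *Rationality* ($\mathcal R_R$): $\sum_{i\in S}\beta_i\le\Delta_S$ for every $S$.
- *Symmetry* ($\mathcal R_S$): $\beta_i=\beta_j$ if $\Delta_{S+i}=\Delta_{S+j}$ for all $S\subseteq N\setminus\{i,j\}$.
- *Invariance* ($\mathcal R_I$): $\beta_i=0$ if $i$ is *null*, meaning that $\Delta_{S+i}=\Delta_S$ for all $S$. The relaxation $\lambda$-$\mathcal R_I$ asks for $\beta_i\le\lambda$ instead.
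- *Performance monotonicity* ($\mathcal R_{PerM}$): a change of $\pi_i$ that does not lower $J$ does not raise $\beta_i$.

We add two properties.

- *Avoidability* ($\mathcal R_A$): for every $M$, $i$ and $\pi_{-i}$, some policy of agent $i$ gives $\beta_i=0$. The relaxation $\lambda$-$\mathcal R_A$ asks for $\beta_i\le\lambda$ instead.
- *$L$-robustness*: for every normalized $M$ and all $\pi,\pi'$,
$$\|\Psi(M,\pi)-\Psi(M,\pi')\|_1\le L\cdot D(\pi,\pi'),\qquad\text{where } D(\pi,\pi')=\max_S|\Delta_S(\pi)-\Delta_S(\pi')|.$$

Robustness bounds the error in the blame assignment, in the norm used by [1], by the error in the marginal inefficiencies. Avoidability bounds each agent's blame at an equilibrium, and summing over the agents gives the following.

**Lemma 2.** *If $\Psi$ satisfies $\mathcal R_E$ and $\lambda$-$\mathcal R_A$, then every blame equilibrium has $\Delta\le n\lambda$.*

## 3 Equilibria of Game-Theoretic Blame Attribution

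We first analyze the methods of [1] and their generalizations, and then introduce a method with optimal equilibria. The proofs are in Appendices C, D and E.

### 3.1 Max-Efficient Rationality, Marginal Contribution and Average Participation

Max-efficient rationality maximizes the total blame subject to $\mathcal R_R$. Marginal contribution sets $\beta_i=\Delta_{\{i\}}$ and satisfies $\mathcal R_{PerM}$. Average participation $\Psi_{AP}$ blames only the set $C$ of agents that are not null, and gives each $i\in C$ the amount $\frac1{2^n-1}\sum_{S\ni i}\Delta_S/|S\cap C|$.

**Proposition 1.** *If $\Psi$ satisfies $\mathcal R_R$ or $\mathcal R_{PerM}$, or if $\Psi=\Psi_{AP}$, then $\mathrm{PoA}(\Psi)=\infty$.*

To leave a local optimum, some agent has to move first without raising the return. A performance-monotonic method cannot reward that move.

### 3.2 Shapley Value, Banzhaf Index and Other Semivalues

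Put $m=n-1$. A *semivalue* [16] is a method $\Psi_w$ of the form

$$\beta_i=\sum_{S\subseteq N-i}w_{|S|}\,(\Delta_{S+i}-\Delta_S),\qquad w_k\ge0,\quad\sum_{k=0}^m\binom mk w_k=1.$$

Shapley value has $w_k=1/\big(n\binom mk\big)$, and Banzhaf index has $w_k=2^{-m}$. Let

$$y_k=\sum_{l=k}^m\binom{m-k}{l-k}w_l .$$

This is the total weight of the subsets of $N-i$ that contain $k$ given agents, so $1=y_0\ge\dots\ge y_m=w_m$. When $w_m>0$, define

$$a_k=\binom mk\frac{w_k}{y_{k-1}}\quad(1\le k\le m),\qquad a_0=1-\sum_{k=1}^m a_k .$$

**Theorem 1.** *If $w_m>0$ and $a_0>0$, then $\mathrm{PoA}(\Psi_w)=\dfrac{w_0}{a_0w_m}$. Otherwise, some normalized MMDP has a blame equilibrium with zero return.*

For Shapley value, $y_k=1/(k+1)$, which is the probability that $k$ given agents precede $i$ in a random order. Hence $a_k=k/n$ for $k\ge1$, and $a_0=(3-n)/2$. For Banzhaf index, $y_k=2^{-k}$ and $a_0=1-(3^{n-1}-1)/2^n$.

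**Corollary 1.** *Shapley value and Banzhaf index have price of anarchy $2$ for $n=2$, and $\infty$ for $n\ge3$.*

Other coefficients give a finite price of anarchy for every $n$, but it grows very fast.

**Theorem 2.** *Let $Q_n=\prod_{k=0}^{n-1}n\binom{n-1}k=e^{n^2/2+O(n\log n)}$. Then*

$$\Big(1-\frac{10}{n-1}\Big)Q_n\ \le\ \inf_w\mathrm{PoA}(\Psi_w)\ \le\ Q_n .$$

Thus the largest fraction of the optimum that a semivalue can guarantee is asymptotically the product of the $n$ Shapley coefficients.

### 3.3 Minimum Repair

Good equilibria are easy to obtain without symmetry. Consider the *ordered* method $\beta_i=\Delta_{\{1,\dots,i\}}-\Delta_{\{1,\dots,i-1\}}$, the analogue of ordered cost sharing [11]. It is efficient, invariant and $2n$-robust, and it is avoidable by Lemma 1. Its price of anarchy is therefore $1$. However, when a failure can only be corrected by all agents together, it puts the entire blame on agent $n$.

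The same guarantee is possible with symmetry. Call $S$ a *repair set* if $\Delta_S=\Delta$. Let $d(\pi)$ be the smallest size of a repair set, and let $K(\pi)$ be the union of the repair sets of that size. *Minimum repair*, denoted by $\Psi_{MR}$, assigns

$$\beta_i=\begin{cases}\Delta/|K(\pi)|&\text{if }i\in K(\pi),\\0&\text{otherwise.}\end{cases}$$

**Theorem 3.** *$\Psi_{MR}$ satisfies $\mathcal R_E$, $\mathcal R_S$, $\mathcal R_I$ and $\mathcal R_A$. In every MMDP, its blame equilibria are exactly the optimal joint policies. Starting from any $\pi$, every maximal sequence of strictly improving unilateral best responses ends at an optimal policy after exactly $d(\pi)\le n$ moves.*

No sequence of unilateral changes can reach an optimal policy in fewer moves. So the three properties that rule out performance monotonicity in [1] are compatible with optimal behavior at every equilibrium.

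## 4 Blame Equilibria under Uncertainty

Suppose that the attribution procedure only knows a set $\mathcal P$ containing the true joint policy. Following [1], an estimate of $\Psi$ is *Blackstone consistent* if it never exceeds the true blame of any agent. The largest such estimate is

$$\widehat\Psi_i(M,\mathcal P)=\inf_{\pi'\in\mathcal P}\Psi_i(M,\pi').\tag{1}$$

Minimum repair fails in this setting. Consider two agents with binary actions who earn $1$ if their actions match and $0$ otherwise, and suppose that they mismatch. If either agent randomizes slightly, it becomes the only smallest repair set, and the other agent is cleared. When $\mathcal P$ allows both possibilities, (1) blames nobody, and the mismatch is an equilibrium.

We therefore ask what robust methods can achieve. The proofs are in Appendices F and G.

### 4.1 A Lower Bound for Robust Methods

**Theorem 4.** *Let $L\ge2$. Every $L$-robust method satisfying $\mathcal R_E$ and $\mathcal R_S$ has $\mathrm{PoA}(\Psi)\ge1+\frac{n-1}L$.*

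The method may be nonlinear, and it may use any information about $M$ and $\pi$. The proof gives one MMDP and one joint policy that is an equilibrium for all such methods at once.

### 4.2 Soft Repair

We now replace the smallest repair set by a trade-off between what a coalition can gain and how large it is. For a parameter $\tau>0$, define

$$\kappa(k)=\tau\ln\frac{(2n)^{k-1}}{(k-1)!},\qquad g_i=\max_{T\ni i}\big[\Delta_T-\kappa(|T|)\big].$$

The scores $g_i$ are turned into shares $s_i$ by

$$p_i=\frac{e^{g_i/\tau}}{\sum_je^{g_j/\tau}},\qquad z_i=\max\Big\{p_i-\frac1{2n},\,0\Big\},\qquad s_i=\frac{z_i}{\sum_jz_j}.$$

Note that $\sum_jz_j\ge1/2$. The penalty $\kappa$ is chosen so that an agent who does its part for its best coalition pushes its own $p_i$ down to the threshold $1/(2n)$, provided that it has partners in that coalition. With many partners, a small advantage for each of them is enough. This keeps $\kappa(n)$ of order $n\tau$.

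Given *base charges* $b\in\mathbb R^n_{\ge0}$ with sum $B$, we assign

$$\beta=\begin{cases}(\Delta/B)\,b&\text{if }\Delta<B,\\ b+(\Delta-B)\,s&\text{if }\Delta\ge B.\end{cases}\tag{2}$$

For a tolerance $\epsilon\in(0,1)$, we consider two versions.

- *Soft repair*, $\Psi^\epsilon_{SR}$, uses $\tau=\frac\epsilon{2n}$ and $b_i=\frac\epsilon n$.
- *Invariant soft repair*, $\Psi^\epsilon_{ISR}$, uses $\tau=\frac{\epsilon}{n\ln(2n)}$ and $b_i=\min\{\frac\epsilon n,\mu_i\}$, where $\mu_i=\max_S(\Delta_{S+i}-\Delta_S)$.

**Theorem 5.** *Both methods satisfy $\mathcal R_E$, $\mathcal R_S$ and $\frac\epsilon n$-$\mathcal R_A$, so all their blame equilibria have $\Delta\le\epsilon$. Furthermore:*

1. *$\Psi^\epsilon_{SR}$ satisfies $\frac\epsilon n$-$\mathcal R_I$ and is $\big(1+8n\frac{1-\epsilon}\epsilon\big)$-robust.*
2. *$\Psi^\epsilon_{ISR}$ satisfies $\mathcal R_I$ and is $\frac{8n\ln(2n)}\epsilon$-robust.*

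Soft repair also converges quickly, in a number of moves that does not depend on $\epsilon$ or on the size of the MMDP.

**Proposition 2.** *Under $\Psi^\epsilon_{SR}$, let an agent with the largest blame switch to a best response at each step. Then $\Delta\le\epsilon$ is reached within $3n$ steps. From there, every move that lowers the mover's blame also lowers $\Delta$.*

Unlike minimum repair, it keeps its guarantee when made Blackstone consistent.

**Proposition 3.** *Let $0<\delta<\frac1{6n}$ and $\epsilon=6n\delta$. For every $\pi$, let $\mathcal P(\pi)\ni\pi$ be any set whose members $\pi'$ satisfy $D(\pi,\pi')\le\delta$. If agent $i$ is charged $\widehat\Psi_i(M,\mathcal P(\pi))$ with $\Psi=\Psi^\epsilon_{SR}$, then every equilibrium has $\Delta\le(6n+1)\delta$.*

### 4.3 Characterization Result

Taking $\epsilon=8n/(L-1+8n)$ in Theorem 5 and combining it with Theorem 4 determines the trade-off, uniformly in $n$ and $L$.

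**Corollary 2.** *For all $n\ge2$ and $L\ge2$,*

$$1+\frac{n-1}L\ \le\ \inf_\Psi\mathrm{PoA}(\Psi)\ \le\ 1+\frac{8n}{L-1},$$

*where $\Psi$ ranges over the efficient, symmetric and $L$-robust methods.*

Already for $L=2$, the price of anarchy can be linear in $n$, compared with $e^{n^2/2+O(n\log n)}$ for the best semivalue. If exact invariance is also required, our bounds differ by a logarithmic factor. The lower bound still applies, while Theorem 5 gives the upper bound $1+16n\ln(2n)/L$ for $L\ge16n\ln(2n)$.

## 5 An Illustrative Environment

Consider a one-step MMDP with three agents. Each agent either stays idle or names a team $T$ that contains it. The reward is $|T|/3$ if all members of $T$ name $T$ and the others stay idle, and it is $0$ otherwise. The table gives the exact blame as the agents join the full team one at a time.

| Agents naming $N$ (others idle) | Return | Shapley value | Minimum repair |
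|---|---|---|---|
| none | $0$ | $(\frac13,\frac13,\frac13)$ | $(\frac13,\frac13,\frac13)$ |
| $1$ | $0$ | $(\frac13,\frac13,\frac13)$ | $(0,\frac12,\frac12)$ |
| $1,2$ | $0$ | $(\frac19,\frac19,\frac79)$ | $(0,0,1)$ |
| $1,2,3$ | $1$ | $(0,0,0)$ | $(0,0,0)$ |

Under Shapley value, the first agent to move gains nothing. It stops blocking the full team, but it is now blamed for blocking the smaller ones. Appendix C shows that no other deviation helps, so the first row is an equilibrium. Under minimum repair, each agent in turn removes its own blame by joining.

## 6 Conclusion

We evaluated blame attribution methods by the equilibria they induce. Performance-monotonic methods and semivalues do poorly by this standard, while methods that make blame avoidable do well. For efficient and symmetric methods, the remaining loss is determined by the robustness that is required.

Several questions are left open. a) We do not know whether the logarithmic factor under exact invariance is necessary. b) Our methods use all $2^n$ marginal inefficiencies, as Shapley value does, and our lower bounds use exponentially many actions. Structured environments may allow cheaper methods and better guarantees. c) Our agents care only about blame and commit to a single, possibly stochastic, policy. Private effort costs and lotteries over policies need a separate analysis.

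## References

[1] S. Triantafyllou, A. Singla and G. Radanovic. On blame attribution for accountable multi-agent sequential decision making. *NeurIPS*, 2021. arXiv:2107.11927.

[2] C. Mu and M. Najib. Counterfactual reasoning for causal responsibility attribution in probabilistic multi-agent systems. arXiv:2605.13077, 2026.

[3] S. Triantafyllou, A. Singla and G. Radanovic. Actual causality and responsibility attribution in decentralized partially observable Markov decision processes. arXiv:2204.00302, 2022.

[4] Z. Du and Y. Chen. AUDITA: certified auditing and causal attribution of adverse outcomes in autonomous multi-agent systems. arXiv:2608.22160, 2026.

[5] H. Chockler and J. Y. Halpern. Responsibility and blame: A structural-model approach. *Journal of Artificial Intelligence Research*, 22:93–115, 2004.

[6] L. A. Kornhauser and R. L. Revesz. Sharing damages among multiple tortfeasors. *Yale Law Journal*, 98(5), 1989.

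[7] H. Lando and U. Schweizer. Causation and the incentives of multiple injurers. *International Review of Law and Economics*, 68:106026, 2021.

[8] J. Gudmundsson, J. L. Hougaard and J. Sethuraman. Managing cascading disruptions through optimal liability assignment. arXiv:2408.07361, 2024.

[9] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *STACS*, 1999.

[10] J. R. Marden and A. Wierman. Distributed welfare games. *Operations Research*, 61(1), 2013.

[11] H.-L. Chen, T. Roughgarden and G. Valiant. Designing network protocols for good equilibria. *SIAM Journal on Computing*, 39(5), 2010.

[12] D. Paccagnan, R. Chandan and J. R. Marden. Utility design for distributed resource allocation, Part I: Characterizing and optimizing the exact price of anarchy. *IEEE Transactions on Automatic Control*, 2020.

[13] S. Kumabe and Y. Yoshida. Lipschitz continuous allocations for optimization games. arXiv:2405.11889, 2024.

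[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[15] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.

[16] P. Dubey, A. Neyman and R. J. Weber. Value theory without efficiency. *Mathematics of Operations Research*, 6(1), 1981.

## A List of Appendices

- Appendix B tabulates the methods and their guarantees.
- Appendix C proves Proposition 1 and Theorem 1.
- Appendices D, E and F prove Theorems 2, 3 and 4, respectively.
- Appendix G proves Theorem 5 and Propositions 2 and 3.

## B Table of Methods and Properties

A mark in parentheses means that the property holds up to $\epsilon/n$.

| Method | $\mathcal R_E$ | $\mathcal R_S$ | $\mathcal R_I$ | $\mathcal R_A$ | PoA for $n\ge3$ |
|---|---|---|---|---|---|
| Max-efficient rationality | | | ✓ | ✓ | $\infty$ |
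| Marginal contribution | | ✓ | ✓ | ✓ | $\infty$ |
| Banzhaf index, average participation | | ✓ | ✓ | | $\infty$ |
| Shapley value | ✓ | ✓ | ✓ | | $\infty$ |
| Best semivalue | | ✓ | ✓ | | $(1-O(1/n))\,Q_n$ |
| Ordered | ✓ | | ✓ | ✓ | $1$ |
| Minimum repair | ✓ | ✓ | ✓ | ✓ | $1$ |
| Soft repair | ✓ | ✓ | (✓) | (✓) | $\le1/(1-\epsilon)$ |
| Invariant soft repair | ✓ | ✓ | ✓ | (✓) | $\le1/(1-\epsilon)$ |

The first two methods are avoidable because they satisfy $\beta_i\le\Delta_{\{i\}}$. They show that Lemma 2 needs efficiency.

## C Proofs of Proposition 1 and Theorem 1

### C.1 Proof of Proposition 1

Fix $\rho\in(0,1)$. Consider the one-step MMDP with actions $\{0,1\}$ whose reward is $1$ if all agents play $1$, $\rho$ if all play $0$, and $0$ otherwise. Let all agents play $0$. Then $\Delta_S=0$ for $S\ne N$, and $\Delta=1-\rho$. This policy is an equilibrium in each case.

- Under $\mathcal R_R$, every agent has zero blame.
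- Under $\mathcal R_{PerM}$, no unilateral deviation raises $J$, so none lowers the deviator's blame.
- Under $\Psi_{AP}$, each agent has blame $(1-\rho)/(n(2^n-1))$. If $i$ plays $1$ with positive probability, then $\Delta_{\{i\}}>0$, so $i$ is not null, and $\Delta$ increases. The term $S=N$ alone then exceeds its previous blame.

Letting $\rho\to0$ completes the proof. ∎

### C.2 Proof of Theorem 1

By Lemma 1, minimizing $\beta_i$ over $\pi_i$ is the same as maximizing

$$U_i(\pi)=\sum_{S\subseteq N-i}w_{|S|}V_S(\pi).$$

**Upper bound.** Assume $w_m>0$ and $a_0>0$. Since $y_{k-1}\le1$, we have $a_k\ge\binom mkw_k$ for $k\ge1$, and hence $w_0\ge a_0>0$.

Let $\pi$ be an equilibrium of a normalized MMDP, and let $i\in T$. If $i$ does its part for $T$, then every $S$ with $T-i\subseteq S\subseteq N-i$ has value at least $V_T(\pi)$. All other values are nonnegative. The equilibrium condition therefore gives

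$$U_i(\pi)\ge y_{|T|-1}V_T(\pi).$$

Let $v_k$ be the mean of $V_S(\pi)$ over the sets of size $k$, and let $U$ be the mean of the $U_i(\pi)$. Averaging over the pairs $(i,T)$ with $i\in T$ and $|T|=k$ yields

$$U=\sum_{l=0}^m\binom ml w_lv_l\ \ge\ y_{k-1}v_k\qquad(1\le k\le n).\tag{3}$$

The cases $k\le m$ imply $U\le w_0v_0+(1-a_0)U$. The case $k=n$ gives $U\ge w_m$. Hence $J(\pi)=v_0\ge a_0w_m/w_0$.

**Lower bound.** Take any numbers $0\le v_0\le\dots\le v_n=1$ that satisfy (3). We construct an equilibrium with return $v_0$.

In a one-step MMDP, let agent $i$ either stay idle or name a set $T\ni i$. The reward is $v_{|T|}$ if the members of $T$ name $T$ and all others are idle, including the case $T=\emptyset$. Otherwise it is $0$.

When all agents are idle, $V_S=v_{|S|}$ and so $U_i=U$. Suppose that $i$ deviates to $T$. A set $S\subseteq N-i$ then has value $v_{|T|}$ if it contains $T-i$, and value $0$ otherwise. Thus $U_i$ becomes $y_{|T|-1}v_{|T|}\le U$. In a one-step MMDP, each $V_S$ with $i\notin S$ is a maximum of linear functions of $i$'s action distribution. So $U_i$ is convex in that distribution, and stochastic deviations do not help either.

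It remains to choose the numbers. If $w_m=0$, then $v_0=\dots=v_m=0$ satisfies (3). If $w_m>0$, take

$$v_k=\frac{w_m}{y_{k-1}}\quad(1\le k\le n),\qquad v_0=\begin{cases}a_0w_m/w_0&\text{if }a_0>0,\\0&\text{otherwise.}\end{cases}$$

These numbers are nondecreasing, because $y_k$ is nonincreasing and $v_0\le w_m=v_1$. Also $v_n=1$. Finally, $U=w_0v_0+(1-a_0)w_m\ge w_m=y_{k-1}v_k$, so (3) holds. For Shapley value with $n=3$, this is the environment of Section 5. ∎

## D Proof of Theorem 2

The estimate for $Q_n$ follows from $\ln\binom mk=mH(k/m)+O(\log n)$, where the binary entropy $H$, in nats, has integral $1/2$ over $[0,1]$.

**Upper bound.** Choose positive weights with $w_k=w_{k-1}/\big(n\binom mk\big)$. Since $y_{k-1}\ge w_{k-1}$, we have $a_k\le1/n$ for $k\ge1$, and so $a_0\ge1/n$. Theorem 1 gives $\mathrm{PoA}(\Psi_w)\le nw_0/w_m=Q_n$.

**Lower bound.** We may assume that $m>10$ and that the price of anarchy is finite. Then $w_m>0$, $a_0>0$, and the nonnegative numbers $a_0,\dots,a_m$ sum to $1$. Put $r_k=w_k/y_k$ and $\theta_k=y_k/y_{k-1}$. We have

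$$a_k=\binom mk r_k\theta_k\quad(1\le k\le m),\qquad r_k\ge1-(m-k)\theta_{k+1}\quad(0\le k<m).\tag{4}$$

The inequality is the union bound $y_k\le w_k+(m-k)y_{k+1}$. It holds because a proper superset of a given $k$-set contains one of the other $m-k$ agents.

We bound the $r_k$ from the top down.

- Since $y_{m-1}=w_{m-1}+w_m$, we have $r_{m-1}=1-a_m$.
- Since $a_{m-1}<1-a_m$, (4) gives $\theta_{m-1}<1/m$, and then $r_{m-2}\ge1-2/m\ge1/2$.
- Let $1\le k\le m-3$ and suppose that $r_{k+1}\ge1/2$. As $\binom m{k+1}\ge\binom m2$, (4) gives $\theta_{k+1}\le2a_{k+1}/\binom m2$. Hence $r_k\ge1-4a_{k+1}/m\ge1/2$. By induction, this holds for all such $k$.
- From $r_1\ge1/2$ we get $y_1=\theta_1\le2/m$. Therefore
$$r_0=w_0=1-\sum_{k=1}^ma_ky_{k-1}\ge1-a_1-y_1(1-a_1)\ge(1-a_1)(1-2/m).$$

Let $t=a_1+a_m<1$. Multiplying these bounds and using $\sum_ka_k=1$, we obtain

$$\prod_{k=0}^{m-1}r_k\ \ge\ \Big(1-\frac8m\Big)(1-a_1)(1-a_m)\ \ge\ \Big(1-\frac8m\Big)(1-t).$$

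In particular, all $w_k$ and $a_k$ are positive. Since $w_{k-1}/w_k=\binom mkr_{k-1}/a_k$, Theorem 1 gives

$$\mathrm{PoA}(\Psi_w)=\frac{Q_n}{n^n}\cdot\frac{\prod_{k=0}^{m-1}r_k}{\prod_{k=0}^ma_k}\ \ge\ \Big(1-\frac8m\Big)\frac{Q_n}{n^n}\cdot\frac{1-t}{\prod_{k=0}^ma_k}.\tag{5}$$

Apply the inequality of arithmetic and geometric means to $a_1,a_m$, and separately to the other $n-2$ numbers. The resulting expression is largest at $t=2/(n-1)$, so

$$\frac{\prod_ka_k}{1-t}\le\frac{(t/2)^2(1-t)^{n-3}}{(n-2)^{n-2}}\le\frac{(n-3)^{n-3}}{(n-1)^{n-1}(n-2)^{n-2}}=n^{-n}\exp\int_0^1\ln\frac{n-1+x}{n-3+x}\,dx .$$

The right side is at most $n^{-n}\frac{n-1}{n-3}=n^{-n}(1-2/m)^{-1}$. Substituting into (5) gives $\mathrm{PoA}(\Psi_w)\ge(1-10/m)Q_n$. ∎

## E Proof of Theorem 3

We verify the properties in turn.

- *Efficiency.* If $\Delta>0$, the empty set is not a repair set. So $K(\pi)\neq\emptyset$ and the blame sums to $\Delta$. If $\Delta=0$, nobody is blamed.
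- *Symmetry.* If $i$ and $j$ meet the condition in $\mathcal R_S$, then exchanging them preserves every $\Delta_S$, and hence preserves $K(\pi)$.
- *Invariance.* A null agent can be removed from any repair set, so it belongs to no smallest one.
- *Avoidability.* Let $d_i$ be the smallest size of a repair set containing $i$. A set $T$ is a repair set exactly when $V_T=J^*$, so $d_i$ does not depend on $\pi_i$ by Lemma 1. Adding $i$ to a repair set gives a repair set, so $d(\pi)\in\{d_i-1,d_i\}$. Moreover, $\beta_i>0$ if and only if $d(\pi)=d_i$. By doing its part for a repair set $T\ni i$ of size $d_i$, agent $i$ makes $T-i$ a repair set and obtains $\beta_i=0$.

By Lemma 2, every equilibrium is optimal. Conversely, nobody is blamed at an optimal policy, so it is an equilibrium.

A strictly improving best response takes the mover's blame from a positive value to zero. It therefore changes $d$ from $d_i$ to $d_i-1$. Such a move exists exactly when $d>0$, and $d=0$ means that the policy is optimal. ∎

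## F Proof of Theorem 4

**The MMDP.** Let $\rho=L/(L+n-1)$. Set $v_0=v_1=\rho$ and

$$v_k=v_{k-1}+\eta_k,\qquad\eta_k=\frac{2\rho\,(n-k+1)}{nL}\qquad(2\le k\le n).$$

Then $v_n=\rho+\rho(n-1)/L=1$. Since $L\ge2$, we have $\eta_k\le\rho$, and so $v_k\le2v_{k-1}$.

A *plan* is a pair $(T,j)$ with $\emptyset\ne T\subseteq N$ and $j\in N$. We use a one-step MMDP in which each agent can *stay*, *quit*, or play any plan whose set $T$ contains it. A joint action *executes* $(T,j)$ if all members of $T$ play $(T,j)$ and all agents outside $T+j$ stay. Thus a plan tolerates arbitrary behavior by at most one named outsider.

The reward is $\rho$ if everyone stays. Otherwise it is the largest $v_{|T|}$ among the executed plans, or $0$ if there is none. This MMDP is normalized.

We show that everyone staying is a blame equilibrium. Its return is $\rho$, which proves the theorem.

**Coalition values after a deviation.** Let all agents other than $i$ stay, and let $i$ use any action distribution. Call this policy $\pi$. Let $t$ be the probability that $i$ quits or plays a plan with $|T|\ge2$. Then

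$$J(\pi)=\rho(1-t),\qquad\Delta=1-\rho+\rho t.$$

If $i\in S$, then $S$ can execute $(S,i)$ and no larger plan, so $V_S=v_{|S|}$. A nonempty set $X\not\ni i$ can play $(X,i)$, so $V_X\ge v_{|X|}$. Call $X$ *exceptional* if this inequality is strict.

**Claim.** *There is at most one exceptional set $X$. With $k=|X|+1$, it satisfies $V_X-v_{k-1}\le t\eta_k$.*

*Proof.* Let $X$ be exceptional, and fix a deterministic joint action of $X$ that attains $V_X$. Every executed plan has $T\subseteq X+i$. A reward above $v_{k-1}$ is therefore possible only if all members of $X$ play one plan $(X+i,j)$. The reward then depends on $i$'s action as follows.

- It is $v_k$ if $i$ plays the same plan. Let $x\le t$ be the probability of this action.
- It is $\rho$ if $X=\{l\}$ and $i$ plays $(\{i\},l)$. Let $x'$ be the probability of this action, with $x'=0$ if $|X|\ge2$.
- It is $0$ in all other cases.

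Hence

$$v_{k-1}<V_X=xv_k+x'\rho\le xv_k+(1-x)v_{k-1}\le v_{k-1}+t\eta_k.$$

Also $(x+x')v_k\ge V_X>v_{k-1}$, so $x+x'>1/2$. Each action counted in $x+x'$ determines $X$. Two exceptional sets would thus give two disjoint events, each of probability above $1/2$. ∎

**Blame after a deviation.** Let $\beta=\Psi(M,\pi)$. If no set is exceptional, then $\Delta_S$ depends only on $|S|$. Efficiency and symmetry give $\beta_i=\Delta/n\ge(1-\rho)/n$. In particular, agent $i$ has blame exactly $(1-\rho)/n$ when it stays.

Now let $X$ be exceptional, with $k=|X|+1$. Let $\tilde\pi$ be the policy in which $i$ quits with probability $t$ and otherwise stays, while all other agents stay. It has the same return as $\pi$, and it has no exceptional set because $i$ plays no plan. So $\tilde\beta=\Psi(M,\tilde\pi)$ gives $\Delta/n$ to every agent. By the claim, $D(\pi,\tilde\pi)\le t\eta_k$.

Under $\pi$, any set $S$ that contains an agent outside $X$ has value $v_{|S|}$. By symmetry, all $n-k+1$ agents outside $X$ therefore receive the blame $\beta_i$. By efficiency, the coordinates of $\beta-\tilde\beta$ sum to zero. Together with robustness, this gives

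$$2(n-k+1)\Big(\frac\Delta n-\beta_i\Big)\ \le\ \|\beta-\tilde\beta\|_1\ \le\ Lt\eta_k\ =\ 2(n-k+1)\frac{\rho t}n .$$

Thus $\beta_i\ge(\Delta-\rho t)/n=(1-\rho)/n$, and no deviation lowers the blame of agent $i$. ∎

## G Proofs of the Results on Soft Repair

The penalty satisfies $\kappa(1)=0$ and

$$\kappa(k)-\kappa(k-1)=\tau\ln\frac{2n}{k-1}>0\quad(2\le k\le n),\qquad\kappa(k)\le\tau\min\{2n,\ (k-1)\ln(2n)\}.\tag{6}$$

The bound $2n\tau$ follows from $(2n)^{k-1}/(k-1)!\le e^{2n}$.

Call agent $i$ *settled* if some set $T$ attaining the maximum in $g_i$ satisfies $\Delta_{T-i}=\Delta_T$.

**Lemma 3.** *Under either version of soft repair, a settled agent has $\beta_i\le b_i$.*

*Proof.* By (2), it suffices to show that $s_i=0$ or $\Delta\le B$. Let $T$ be as in the definition, and put $k=|T|$.

Suppose that $k\ge2$. Every $j\in T-i$ has

$$g_j\ge\Delta_{T-i}-\kappa(k-1)=g_i+\tau\ln\frac{2n}{k-1}.$$

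Summing over these $k-1$ agents gives $\sum_je^{g_j/\tau}\ge2n\,e^{g_i/\tau}$. So $p_i\le1/(2n)$ and $s_i=0$.

Suppose that $k=1$. Then $g_i=\Delta_{\{i\}}=\Delta_\emptyset=0$, so $\Delta_S\le\kappa(|S|)$ for every $S\ni i$. For $\Psi^\epsilon_{SR}$, (6) gives $\Delta\le2n\tau=\epsilon=B$.

For $\Psi^\epsilon_{ISR}$, (6) gives $\Delta_S\le\Delta_{S+i}\le|S|\epsilon/n$ for every $S$. Take $S=\{j:\mu_j\ge\epsilon/n\}$ and add the remaining agents one at a time. This yields

$$\Delta\le\Delta_S+\sum_{j\notin S}\mu_j\le\frac{|S|\epsilon}n+\sum_{j\notin S}\mu_j=B.\qquad∎$$

### G.1 Proof of Theorem 5

*Efficiency and symmetry.* In both cases of (2), the coordinates sum to $\Delta$. The construction depends only on $(\Delta_S)_S$ and commutes with relabeling the agents, which implies $\mathcal R_S$.

*Avoidability.* By Lemma 1, changing $\pi_i$ shifts all $\Delta_T$ with $T\ni i$ by the same amount. The maximizers in $g_i$ therefore do not depend on $\pi_i$. Agent $i$ becomes settled by doing its part for one of them, and Lemma 3 then gives $\beta_i\le b_i\le\epsilon/n$. By Lemma 2, every equilibrium has $\Delta\le\epsilon$.

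*Invariance.* A null agent is settled, so $\beta_i\le b_i$. Its base charge is $\epsilon/n$ under $\Psi^\epsilon_{SR}$ and $0$ under $\Psi^\epsilon_{ISR}$.

*Robustness.* Consider two policies in a normalized MMDP with $D(\pi,\pi')=\delta$. Primes denote quantities at $\pi'$. The vector $h=g'-g$ has $\|h\|_\infty\le\delta$.

Along the segment from $g$ to $g'$, the derivative of $p_i$ is $p_i(h_i-\bar h)/\tau$, where $\bar h=\sum_jp_jh_j$. By the Cauchy–Schwarz inequality,

$$\sum_ip_i|h_i-\bar h|\le\Big(\sum_ip_ih_i^2\Big)^{1/2}\le\delta.$$

Hence $\|z-z'\|_1\le\|p-p'\|_1\le\delta/\tau$. Any nonzero vectors $x,x'$ satisfy

$$\Big\|\frac x{\|x\|_1}-\frac{x'}{\|x'\|_1}\Big\|_1\le\frac{2\|x-x'\|_1}{\|x\|_1}.\tag{7}$$

Since $\|z\|_1\ge1/2$, we obtain $\|s-s'\|_1\le4\delta/\tau$.

Now view (2) as a function of $(\Delta,b,s)$, and change one argument at a time.

- It is $1$-Lipschitz in $\Delta$, because its coordinates are nondecreasing in $\Delta$ and sum to $\Delta$.
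- It is $\max\{\Delta-B,0\}$-Lipschitz in $s$.
- It is $2$-Lipschitz in $b$. For $\Delta=0$ it is constant. For $\Delta>0$, the bound follows from the triangle inequality on the region $B\le\Delta$, and from (7) on the region $B\ge\Delta$. The two formulas agree when $B=\Delta$, so the bound holds along any segment.

For $\Psi^\epsilon_{SR}$, the vector $b$ is constant and $\Delta-B\le1-\epsilon$. Therefore

$$\|\beta-\beta'\|_1\le\delta+(1-\epsilon)\frac{4\delta}\tau=\Big(1+8n\frac{1-\epsilon}\epsilon\Big)\delta.$$

For $\Psi^\epsilon_{ISR}$, each $\mu_i$ changes by at most $2\delta$, so $\|b-b'\|_1\le2n\delta$. Using $\Delta\le1$, and $1+4n\le4n\ln(2n)$ for $n\ge2$, we get

$$\|\beta-\beta'\|_1\le\Big(1+4n+\frac{4n\ln(2n)}\epsilon\Big)\delta\le\frac{8n\ln(2n)}\epsilon\,\delta.\qquad∎$$

### G.2 Proof of Proposition 2

Best responses exist because blame is continuous and the policy sets are compact. Let

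$$G_j=g_j+J(\pi)=\max_{T\ni j}\big[V_T-\kappa(|T|)\big],\qquad Z=\sum_je^{G_j/\tau}.$$

Then $p_j=e^{G_j/\tau}/Z$, and $G_j$ does not depend on $\pi_j$. By (6), $J^*-\epsilon\le G_j\le J^*$. So any two values of $Z$ differ by a factor of at most $e^{\epsilon/\tau}=e^{2n}$.

Consider a step with $\Delta>\epsilon$ both before and after it. The mover $i$ has the largest blame, so $p_i\ge1/n$ before the step. Afterwards its blame is at most $\epsilon/n$ by avoidability, which forces $s_i=0$ and $p_i\le1/(2n)$. As $G_i$ is unchanged, $Z$ at least doubles. There can be at most $2n/\ln2<3n$ such steps in a row, so $\Delta\le\epsilon$ is reached within $3n$ steps.

For the last claim, note that $\beta_i\ge\min\{\Delta,\epsilon\}/n$ always holds, and that $\beta_i=\Delta/n$ when $\Delta\le\epsilon$. ∎

### G.3 Proof of Proposition 3

Here $\tau=3\delta$. The estimate (1) never exceeds the true blame, so every agent has a deviation under which it is charged at most $\epsilon/n$.

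Suppose that $\Delta(\pi)>\epsilon+\delta$, and choose $i$ with $p_i(\pi)\ge1/n$. For every $\pi'\in\mathcal P(\pi)$, each score $g_j$ differs by at most $\delta$ from its value at $\pi$. Hence $p_i(\pi')\ge e^{-2/3}/n$. Also $\Delta(\pi')\ge\Delta(\pi)-\delta$. Since $s_i\ge z_i$ and $e^{-2/3}>1/2$,

$$\widehat\Psi_i(M,\mathcal P(\pi))\ \ge\ \frac\epsilon n+\big(\Delta(\pi)-\delta-\epsilon\big)\,\frac{e^{-2/3}-1/2}n\ >\ \frac\epsilon n .$$

So $\pi$ is not an equilibrium. Every equilibrium therefore has $\Delta\le\epsilon+\delta=(6n+1)\delta$. ∎
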